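# Characterizations of optimal solution sets by the subgradients along a minimizing sequence

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the subgradients computed along a minimizing sequence can describe the whole solution set of a convex program, and how fast such a sequence can be. The methods considered are first-order, may be randomized, and evaluate the objective only at feasible points. The objectives have linearization errors of order $p\in[1,2]$. On a convex body in $\mathbb R^d$, $d\ge2$, the best uniform power rate for the $L^q$-norm of the error at the $n$th evaluation is shown to be $n^{-\beta}$, where $\beta=\max\{p+1/q,\ 2p/(d-1)\}$. On bounded feasible sets in a separable Hilbert space, the description is obtained at the classical rate $n^{-(3p-2)/2}$. For Lipschitz semi-convex objectives and $d\ge3$, the best exponent is $1+1/q$.

**Keywords** Convex infinite programs · Solution sets · Minimizing sequences · First-order methods · Semi-convex programs

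**Mathematics Subject Classification** 90C25 · 90C26 · 90C60

## 1 Introduction

We are concerned with the convex infinite program

$$\begin{array}{lll}\text{(P)}&\text{Minimize}&f(x)\\&\text{subject to}&f_t(x)\le0,\quad\forall t\in T,\\&&x\in C,\end{array}$$

in a separable Hilbert space $X$. Here $f:X\to\mathbb R$ is continuous and convex, the $f_t$ are lower semicontinuous and convex, $C$ is closed and convex, and $T$ is any index set. The feasible set $A$ is assumed nonempty and bounded. We write $\alpha$ for the optimal value and $S$ for the solution set.

Mangasarian (1988) showed how to describe the solution set of a convex program from one of its elements. His result has been extended to extended real-valued objectives (Burke and Ferris 1991), to cone constraints (Jeyakumar et al. 2004) and to generalized convexity (Castellani and Giuli 2012; Ivanov 2018). Son and Dinh (2008, Theorem 3.3) replaced the known solution by a minimizing sequence $(a_n)\subset A$, such as a numerical method produces. In our setting their result reads

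$$S=\{x\in A\mid\exists u\in\partial f(x),\ \langle u,a_n-x\rangle\ge0,\ \forall n\}.$$

This test needs a new subgradient at every candidate $x$. A first-order method, however, has already computed subgradients $u_n\in\partial f(a_n)$. It is natural to ask whether these can serve instead, that is, whether

$$S=\{x\in A\mid\langle u_n,a_n-x\rangle\ge0,\ \forall n\}.\tag{1}$$

Formula (1) describes $S$ by adding explicit linear inequalities to the constraints. It is Minty's variational inequality, tested only along the sequence. It fails for the gradient method (Example 2.1). We call a method *characterizing* if it guarantees (1).

In this work we construct characterizing methods and determine how fast they can be. Every point at which $f$ is evaluated counts as a term of the sequence. The objectives have linearization errors of order $p$, where $p=1$ is the Lipschitz case and $p=2$ the smooth case.

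Firstly, in $\mathbb R^d$ we give a deterministic characterizing method for which the sum of all errors $f(a_n)-\alpha$, $n\ge N$, is $O(N^{-p})$. Randomizing it gives errors $O(n^{-p-1/q})$ in $L^q$. We also obtain the rate $n^{-2p}$ on planar convex bodies, and $n^{-(3p-2)/2}$ in Hilbert space. Thus (1) is compatible with the accelerated rate $n^{-2}$ of smooth convex optimization.

Secondly, we prove that the finite-dimensional exponents are exact when $A$ has interior points. They are as follows.

| Error measured | $d=2$ | $3\le d<\infty$ |
|---|---|---|
| deterministically or almost surely | $2p$ | $p$ |
| in $L^q$, $1\le q<\infty$ | $2p$ | $p+1/q$ |

So randomization improves the exponent in every dimension $d\ge3$, but not in the plane. Thirdly, we extend the case $p=1$, $d\ge3$ to semi-convex objectives.

To the best of our knowledge, the cost of (1) has not been studied. Classical complexity theory (Nemirovski and Yudin 1983) asks for one good point, and in fixed dimension cutting-plane methods find it at a linear rate. Nesterov and Shikhman (2015) gave subgradient methods with a rate for all test points, without describing $S$. Our constructions use the level method of Lemaréchal et al. (1995), its acceleration by Lan (2015), and the recursion of Bansal et al. (2020) for chasing nested convex bodies. Level methods were recently combined with such chasing by Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026), for the purpose of finding one approximate solution. Cutting-plane methods with bounded regret appear in Gollapudi et al. (2021).

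Section 2 fixes the model and contains two lemmas. The methods are constructed in Sect. 3, and the lower bound is proved in Sect. 4. Semi-convex programs are treated in Sect. 5.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball and $P_K$ for the projection onto a closed convex set $K$. After scaling, we assume that $\operatorname{diam}A\le1$.

Fix $p\in[1,2]$. An *instance* is a continuous convex function $f$ together with a selection $u(x)\in\partial f(x)$ such that

$$l_x(y):=f(x)+\langle u(x),y-x\rangle\le f(y)\le l_x(y)+\|y-x\|^p,\quad\forall x,y\in X.\tag{2}$$

The class of instances is denoted by $\mathcal F_p$. By weak compactness, $S\ne\emptyset$.

A *method* chooses points $a_0,a_1,\ldots\in A$. Each $a_n$ is a Borel function of the earlier answers $f(a_i)$, $u_i:=u(a_i)$ and of a random seed. The method is *deterministic* if it ignores the seed. The set $A$ and the number $p$ are known, and only evaluations of $(f,u)$ are counted. The choices in Sect. 3 can all be made in a Borel way.

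**Definition 2.1** A method is *characterizing* if, for every instance, (1) holds almost surely. For $1\le q\le\infty$, it has *$L^q$-rate* $(\epsilon_n)$, where $\epsilon_n>0$, if $\|f(a_n)-\alpha\|_{L^q}\le\epsilon_n$ for every instance and every $n\ge1$.

*Example 2.1* Let $A=\frac12\mathbb B$, $f(x)=\|x\|^2$ and $a_0\ne0$. The gradient method with step $1/4$ gives $a_n=2^{-n}a_0$. Here $S=\{0\}$, while the right-hand side of (1) is the half-ball $\{x\in A\mid\langle a_0,x\rangle\le0\}$.

We shall verify (1) by the following criterion.

**Lemma 2.1** *Let $0<\theta\le1$. Suppose that for every $y\in A\setminus S$ with $f(y)\le\alpha+1$ there is a term $a$ of the sequence such that*

$$l_a(y)-\alpha>\theta\big(f(a)-\alpha\big).\tag{3}$$

*Then (1) holds.*

*Proof* If $z\in S$, then $l_{a_n}(z)\le\alpha\le f(a_n)$, so $z$ satisfies all the inequalities in (1). Let $x\in A\setminus S$ and $z=P_Sx$. Choose $\lambda\in(0,\theta]$ so small that $y=z+\lambda(x-z)$ satisfies $f(y)\le\alpha+1$. Since $P_Sy=z\ne y$, we have $y\notin S$. For $a$ as in (3),

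$$\theta\big(f(a)-\alpha\big)<l_a(y)-\alpha\le\lambda\big(l_a(x)-\alpha\big).$$

Hence $l_a(x)>f(a)$, which means that $\langle u(a),a-x\rangle<0$. □

Fix $z^*\in S$ and $u^*\in\partial f(z^*)$ with $\langle u^*,x-z^*\rangle\ge0$ on $A$. Put $g=f-\alpha-\langle u^*,\cdot-z^*\rangle$, so that $g\ge0$ on $X$. The next standard estimate is a quantitative form of Mangasarian's gradient invariance.

**Lemma 2.2** *If $x\in A$, $\delta>0$ and $f(x)-\alpha\le\delta^p$, then $\|u(x)-u^*\|\le2\delta^{p-1}$, and $g\le4\delta^p$ on $x+\delta\mathbb B$.*

*Proof* We have $g(x)\le\delta^p$. By (2), $0\le g(x+h)\le2\delta^p+\langle u(x)-u^*,h\rangle$ for $\|h\|\le\delta$. Minimizing over $h$ gives the first assertion, and the second follows. □

Lastly, consider the sets $A\cap(x+i^{-1}\mathbb B)$, where $i\ge1$ is an integer and $x$ runs through a countable dense subset of $A$. We fix a sequence $(Z_k)_{k\ge1}$ of these sets in which each one fills arbitrarily long blocks of consecutive terms. By continuity, every $y\in A\setminus S$ belongs to such a set $Z$ with

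$$f\ge\alpha+s\ \text{ on }Z+s\mathbb B\quad\text{for some }s>0.\tag{4}$$

## 3 Characterizing methods for the problem (P)

We begin with $X=\mathbb R^d$. The letter $M$ denotes constants that depend only on $d$ and may change from line to line.

Let $K_0$ be a nonempty compact convex set and $0<\sigma<1$. Let $|\cdot|$ be the norm with unit ball $K_0-K_0$, defined on the span of that set. Consider the following game. In round $j=0,1,\ldots$ a player chooses $w_j\in K_j$. An opponent then either stops, or chooses a compact convex set $K_{j+1}\subset K_j$ such that $|x-w_j|\ge\sigma$ for all $x\in K_{j+1}$. The game also ends if $K_{j+1}=\emptyset$. The strategy below adapts the recursion of Bansal et al. (2020).

**Lemma 3.1** *The player can ensure that there are at most $M\log^d(2/\sigma)$ rounds and that $\sum_j|w_{j+1}-w_j|^{1/2}\le M$.*

*Proof* In the coordinates of an Auerbach basis, $\|h\|_\infty\le|h|\le d\|h\|_\infty$. So $K_0$ lies in a cube of side 1 in its affine hull. To *clear* an axis-parallel cube $Q$ means to play points of $Q$ until the current set misses $Q$.

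Let $Q$ have dimension $k$ and side $R$. If $k=0$ or $R<\sigma/d$, at most one round clears it. Otherwise, clear in turn the $k$ middle sections of $Q$, which are cubes of dimension $k-1$ and side $R$. The part of the current set that lies in $Q$ is convex and misses these sections. It therefore lies in one subcube of side $R/2$, which we clear next.

Let $N_k(R)$ be the largest possible number of rounds, and $V_k(R)$ the supremum of $\sum\|w_{j+1}-w_j\|_\infty^{1/2}$ over these rounds. Then

$$N_k(R)\le kN_{k-1}(R)+N_k(R/2),\qquad V_k(R)\le kV_{k-1}(R)+V_k(R/2)+k\sqrt R.$$

Induction on $k\le d$ gives $N_k(R)\le M\log^k(2/\sigma)$ and $V_k(R)\le M\sqrt R$ for $R\le1$. □

The points $w_j$ may have large objective values. We therefore approach them by short steps, and give up as soon as a subgradient shows that they are too high.

**Procedure $W(Z,\ell,c,m)$.** The data are a compact convex set $Z\subset A$, an integer $m\ge1$, a level $\ell$ and an evaluated point $c$. With $\eta=m^{-p-1}$, we assume that

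$$\ell\le f(c)\le\alpha+16\eta.$$

Put $K_0=\{x\in Z\mid l_c(x)\le\ell\}$ and $\sigma=1/(176m^2)$. The *position* $b$ is initially $c$. In round $j$, choose $w_j\in K_j$ by Lemma 3.1. Call an evaluated point $a$ *blocking* if $l_a(w_j)>\ell+\eta$, and proceed as follows.

1. If $b$ is blocking, end the round with $a=b$.
2. If $b=w_j$, stop and *return* $b$.
3. Put $R=\|w_j-b\|$ and $\tau=\min\{1,1/(m\sqrt R)\}$, and evaluate at $b'=b+\tau(w_j-b)$. If $b'$ is blocking, keep the position $b$ and end the round with $a=b'$. Otherwise replace $b$ by $b'$ and go to step 2.

At the end of the round, put

$$K_{j+1}=\big\{x\in K_j\mid l_a(x)\le\tfrac12\big(\ell+l_a(w_j)\big)\big\}.$$

If some $K_j$, $j\ge0$, is empty, the procedure stops and *rejects* $Z$.

**Lemma 3.2**

(i) *The procedure makes at most $Mm$ evaluations, and the sum of their errors $f-\alpha$ is at most $Mm^{-p}$.*

(ii) *A returned point lies in $Z$ and has value at most $\ell+\eta$. If $\ell\ge\alpha$ and $Z\cap S\ne\emptyset$, a point is returned.*

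(iii) *If $\ell=f(c)$ and $Z$ is rejected, then every $y\in Z$ satisfies (3) with $\theta=1/2$ for some evaluated point $a$.*

*Proof* (i) Put $U=f(c)+\eta$, so that $\ell+\eta\le U\le\alpha+17\eta$. In step 3,

$$f(b')=l_{b'}(b')\le(1-\tau)f(b)+\tau l_{b'}(w_j).\tag{5}$$

Hence every position has value at most $U$. In step 3 the position $b$ is not blocking, so $l_b(b')\le U$. Since $\|b'-b\|\le\sqrt R/m$ and $R\le1$, (2) gives

$$f(b')\le U+m^{-p}\sqrt R.\tag{6}$$

Thus $c$ and all points evaluated by the procedure have error at most $(18/m)^p$. By Lemma 2.2, each such point $a$ satisfies $\|u(a)-u^*\|\le36m^{1-p}$. For $x\in K_0$ we have $\langle u(c),x-c\rangle\le0$, whence

$$0\le\langle u^*,x-z^*\rangle\le\langle u^*,c-z^*\rangle+\langle u^*-u(c),x-c\rangle\le52m^{1-p}.$$

It follows that $\langle u(a),\cdot\rangle\le88m^{1-p}$ on $K_0-K_0$, that is,

$$\langle u(a),h\rangle\le88m^{1-p}|h|.\tag{7}$$

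If $a$ ends round $j$ and $x\in K_{j+1}$, we obtain

$$\eta<l_a(w_j)-\ell\le2\langle u(a),w_j-x\rangle\le176m^{1-p}|w_j-x|.\tag{8}$$

So $|w_j-x|\ge\sigma$, and Lemma 3.1 applies. In particular, there are at most $M\log^d(2m)\le Mm$ rounds.

A change of position with $\tau<1$ lowers $\sqrt R$ by at least $\tau\sqrt R/2=1/(2m)$. One with $\tau=1$ ends the procedure. Since $\|\cdot\|\le|\cdot|$, passing to the next round raises $\sqrt R$ by at most $|w_{j+1}-w_j|^{1/2}$. Hence the position changes at most $Mm$ times. Each round has at most one further evaluation, at a blocking point $b'$. This proves the bound on the number of evaluations.

Let $b'$ be a blocking point evaluated in a round $j$ that is not the last. By (5), and (8) with $x=w_{j+1}$,

$$f(b')-U\le\tau\big(l_{b'}(w_j)-\ell\big)\le176\,m^{-p}|w_{j+1}-w_j|/\sqrt R.$$

Taking the geometric mean of this bound and the one in (6), we get

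$$f(b')-U\le14\,m^{-p}|w_{j+1}-w_j|^{1/2}.$$

For the last round we use (6) alone. The sum of all errors is therefore at most $17\eta Mm+Mm^{-p}$, as required.

(ii) A returned point $b=w_j\in Z$ is not blocking, so $f(b)\le\ell+\eta$. If $\ell\ge\alpha$, each $z\in Z\cap S$ satisfies $l_a(z)\le\ell$ for all evaluated points $a$. It thus belongs to every $K_j$.

(iii) If $y\notin K_0$, then $l_c(y)>f(c)$, and we take $a=c$. Otherwise $y\in K_j\setminus K_{j+1}$ for some $j$. Let $a$ end that round. Now $U=\ell+\eta<l_a(w_j)$, so $f(a)\le l_a(w_j)$, either because $a$ is a position or by (5). Hence $l_a(y)>\frac12(\ell+f(a))\ge\frac12(\alpha+f(a))$. □

We can now construct the first method.

**Theorem 3.1** *Let $X=\mathbb R^d$. There is a deterministic characterizing method such that, for every instance in $\mathcal F_p$,*

$$\sum_{n\ge N}\big(f(a_n)-\alpha\big)\le MN^{-p},\quad\forall N\ge1.$$

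*Moreover, $S$ is the set of cluster points of $(a_n)$.*

*Proof* Choose $a_0\in A$, and let $c_0=a_1$ minimize $l_{a_0}$ on $A$. By (2), $f(c_0)\le\alpha+1$. Put $\eta_k=2^{-k(p+1)}$. We construct points $c_k$ with $f(c_k)\le\alpha+2\eta_k$.

In phase $k\ge1$, let $m=2^k$ and $c=c_{k-1}$, so that $f(c)\le\alpha+16\eta_k$. Evaluate at $c$ again, and call

$$W\big(A,f(c)-i\eta_k,c,m\big)\quad(i=0,\ldots,16),\qquad\text{then}\qquad W\big(Z_k,f(c),c,m\big).$$

One of the first seventeen levels lies in $[\alpha,\alpha+\eta_k]$. By Lemma 3.2(ii), the best returned point can be taken as $c_k$.

Phase $k$ has at most $M2^k$ evaluations, with total error at most $M2^{-kp}$. If $a_N$ belongs to it, then $N\le M2^k$. Summing over this and all later phases gives the estimate.

Let $y\in A\setminus S$, and choose $Z\ni y$ and $s$ as in (4). Take $k$ with $Z_k=Z$ and $17\eta_k<s$. The last call of phase $k$ cannot return a point, so it rejects $Z$. Lemmas 3.2(iii) and 2.1 now give (1).

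Finally, all cluster points are solutions. Conversely, whenever $Z_k$ meets $S$, phase $k$ evaluates at a point of $Z_k$. So every solution is a cluster point. □

Theorem 3.1 shows that few terms of a phase have a large error. A random delay makes it unlikely that one of them falls on a given index.

**Corollary 3.1** *Let $X=\mathbb R^d$. There is a characterizing method that has $L^q$-rate $Mn^{-p-1/q}$ for all $q\in[1,\infty]$ simultaneously.*

*Proof* Let the integer $L_k=M2^k$ bound the length of phase $k$. Reserve $2L_k$ consecutive indices for this phase. Start it after a delay that is uniform on $\{0,\ldots,L_k-1\}$, and evaluate at $c_{k-1}$ at the unused indices. The points of the phase do not depend on the delay, so (1) is preserved. Each of them falls on a given reserved index $n$ with probability at most $1/L_k$. Hence, for $q<\infty$,

$$\mathbb E\big(f(a_n)-\alpha\big)^q\le(16\eta_k)^q+L_k^{-1}\big(M2^{-kp}\big)^q.$$

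Since $n\le M2^k$, the assertion follows. The case $q=\infty$ is immediate. □

In the plane one can do better by approximating $f$ on a whole level set. We use the following case of the covering theorem of Arya et al. (2024). *If $O\subset\mathbb R^2$ is a convex body with centroid $0$ and $0<\varepsilon\le1$, then $O$ is covered by at most $M\varepsilon^{-1/2}$ convex bodies $o+B$ such that $B=-B$ and $o+2B\subset(1+\varepsilon)O$.*

**Lemma 3.3** *Let $O\subset A\subset\mathbb R^2$ be a convex body and $0<E\le3$. There is a set $G\subset O$ of at most $ME^{-1/(2p)}$ points such that every instance with $f\le\alpha+E$ on $O$ satisfies $f-\max_{a\in G}l_a\le E/8$ on $O$.*

*Proof* Put $\delta=E^{1/p}$. Move the origin to the centroid of $O$ and take a covering with $\varepsilon=\min\{1,\delta\}$. Note that $(1+\varepsilon)O\subset O+\delta\mathbb B$. By the usual volume argument, each $o+B$ is covered by $257^2$ translates of $B/128$. Form $G$ by choosing a point of $O\cap(o+B)$ in each translate that contains one.

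For $x\in O$ there are then a body $o+B$ and $a\in G\cap(o+B)$ with $64(x-a)\in B$. The points $y_\pm=a\pm64(x-a)$ lie in $O+\delta\mathbb B$, so $g(y_\pm)\le4E$ by Lemma 2.2. As $g$ is convex and nonnegative,

$$f(x)-l_a(x)=g(x)-g(a)-\langle u(a)-u^*,x-a\rangle\le\frac{g(y_+)+g(y_-)}{64}\le\frac E8.\qquad\square$$

**Theorem 3.2** *Let $X=\mathbb R^2$ and $\operatorname{int}A\ne\emptyset$. There is a deterministic characterizing method with $f(a_n)-\alpha\le Mn^{-2p}$ for all $n\ge1$ and all instances in $\mathcal F_p$.*

*Proof* Put $E_k=3\cdot2^{-k}$ and $O_0=\{x\in A\mid l_{a_0}(x)\le\min_Al_{a_0}+2\}$. By (2), $O_0$ contains all feasible points with $f\le\alpha+1$, and $f\le\alpha+E_0$ on $O_0$.

Suppose that $O_k$ is a compact convex neighborhood of $S$ relative to $A$, on which $f\le\alpha+E_k$. In phase $k$, evaluate on the set $G$ given by Lemma 3.3 for $O_k$ and $E_k$. Put $\varphi=\max_{a\in G}l_a$ and

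$$\ell=\min_{O_k}\varphi+E_k/4,\qquad O_{k+1}=\{x\in O_k\mid\varphi(x)\le\ell\}.$$

Then $\alpha+E_k/8\le\ell\le\alpha+E_k/4$. So $O_{k+1}$ is again a relative neighborhood of $S$, and $f\le\alpha+E_{k+1}$ on it.

If $a_n$ belongs to phase $k$, then $n\le ME_k^{-1/(2p)}$, which gives the rate. Every $y\in O_0\setminus S$ lies in some $O_k\setminus O_{k+1}$. Then $l_a(y)>\alpha+E_k/8$ for a point $a$ of phase $k$, and Lemma 2.1 applies with $\theta=1/8$. □

We turn to an arbitrary separable Hilbert space, and put $\nu=(3p-2)/2$. The following procedure is the accelerated level scheme of Lan (2015), with a constant step and with projections restricted to $Z$.

**Procedure $H(Z,\ell,b_0,m)$.** The data are a nonempty closed convex set $Z\subset A$, a level $\ell$, an evaluated point $b_0$ and an integer $m\ge1$. Put $\tau=1/m$ and $K_j=\{x\in Z\mid l_{b_i}(x)\le\ell,\ 0\le i\le j\}$. Start from $x_0=b_0$ and $w_0=P_{K_0}b_0$. For $j=1,\ldots,4m$, evaluate at $b_j$, where

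$$b_j=(1-\tau)x_{j-1}+\tau w_{j-1},\qquad w_j=P_{K_j}w_{j-1},\qquad x_j=(1-\tau)x_{j-1}+\tau w_j.$$

If some $K_j$ is empty, stop and reject $Z$. Otherwise evaluate at $x=x_{4m}$ and return it.

**Lemma 3.4** *Let $\eta=6m^{-\nu}$. All points evaluated by $H$ have value at most $\max\{f(b_0),\ell\}+\eta$. A returned point satisfies*

$$f(x)\le\ell+\tfrac1{50}\big(f(b_0)-\ell\big)_++\eta,\qquad\operatorname{dist}(x,Z)\le\tfrac1{50}\operatorname{dist}(b_0,Z).$$

*Proof* Assume $K_0\neq\emptyset$. Put $r_j=\|w_j-w_{j-1}\|$, and let $w$ be the last projection computed. Since the $K_j$ are nested, $r_j^2\le\|w_{j-1}-w\|^2-\|w_j-w\|^2$. Thus $\sum r_j^2\le1$, and Hölder's inequality gives $\tau^p\sum r_j^p\le2m^{-\nu}$. By (2),

$$f(x_j)\le l_{b_j}(x_j)+\tau^pr_j^p\le(1-\tau)f(x_{j-1})+\tau\ell+\tau^pr_j^p.$$

Therefore $f(x_j)-\ell\le(1-\tau)^j(f(b_0)-\ell)+2m^{-\nu}$. Since $\|b_{j+1}-b_j\|\le2\tau$ and $\nu\le p$, we also have

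$$f(b_{j+1})\le l_{b_j}(b_{j+1})+(2\tau)^p\le(1-\tau)f(x_j)+\tau\ell+4m^{-\nu}.$$

Finally, $\operatorname{dist}(x_j,Z)\le(1-\tau)\operatorname{dist}(x_{j-1},Z)$, and $(1-\tau)^{4m}<1/50$. □

**Theorem 3.3** *Let $X$ be a separable Hilbert space. There is a deterministic characterizing method with $f(a_n)-\alpha\le M_0n^{-(3p-2)/2}$ for all $n\ge1$ and all instances in $\mathcal F_p$, where $M_0$ is an absolute constant.*

*Proof* Put $\eta_k=6\cdot2^{-k\nu}$, so that $\eta_{k-1}\le4\eta_k$. Start with $c_0=e_0=a_1$, chosen as in Theorem 3.1. We maintain $f(c_k)\le\alpha+3\eta_k$ and $f(e_k)\le\alpha+6\eta_k$.

In phase $k\geq1$, first call $H(A,f(c_{k-1})-i\eta_k,c_{k-1},2^k)$ for $i=0,\ldots,12$. One of these levels lies in $[\alpha,\alpha+\eta_k]$, and in that call all $K_j$ contain $S$. By Lemma 3.4, the best returned point can be taken as $c_k$.

Next call $H(Z_k,f(c_k)+\eta_k,e_{k-1},2^k)$. If a point is returned, its error is at most $(4+\frac{24}{50}+1)\eta_k$, and we take it as $e_k$. Otherwise put $e_k=c_k$.

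The phase has at most $14(2^{k+2}+1)$ evaluations. These points, as well as $c_{k-1}$ and $e_{k-1}$, have error at most $25\eta_k$. This proves the rate.

Let $y\in A\setminus S$, and choose $Z\ni y$ as in (4). Suppose that the last call never rejects $Z$. Then $\operatorname{dist}(e_k,Z)$ contracts by the factor $1/50$ throughout arbitrarily long blocks. So $e_k\in Z+s\mathbb B$ infinitely often, which contradicts $f(e_k)\to\alpha$. Hence the last call rejects $Z$ in some phase $k$. Then $l_a(y)>\alpha+\eta_k$ for a point $a$ of error at most $25\eta_k$, and Lemma 2.1 applies with $\theta=1/25$. □

On an infinite-dimensional ball, deterministic methods cannot improve this order even when only one approximate solution is wanted (Nemirovski and Yudin 1983; Guzmán and Nemirovski 2015). There, requiring (1) costs at most a constant factor.

## 4 Optimal rates of characterizing methods

The lower bound uses only powers of distance functions.

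**Lemma 4.1** *Let $Q\subset A$ be nonempty, closed and convex. Put $f_Q=\frac16\operatorname{dist}(\cdot,Q)^p$. Let $u(x)=\frac p6\|w\|^{p-2}w$, where $w=x-P_Qx$, with $u=0$ on $Q$. This is an instance in $\mathcal F_p$, with $\alpha=0$ and $S=Q$.*

*Proof* Clearly $f_Q$ is convex and $u(x)\in\partial f_Q(x)$. Since $\operatorname{dist}(x+h,Q)\le\|w+h\|$, it suffices to check that

$$\|w+h\|^p\le\|w\|^p+p\|w\|^{p-2}\langle w,h\rangle+6\|h\|^p,$$

where the middle term is read as $0$ if $w=0$. For $\|h\|\le\|w\|$, this follows from the concavity of $s\mapsto s^{p/2}$. For $\|h\|>\|w\|$, the left-hand side is at most $4\|h\|^p$ and the middle term is at least $-2\|h\|^p$. □

We remove disjoint caps from a ball, as in the entropy estimates of Dudley (1974), but at random depths. A characterizing method has to discover every removed cap, and it is likely to overshoot when it does so.

**Theorem 4.1** *Let $X=\mathbb R^d$, $d\ge2$, and $\operatorname{int}A\ne\emptyset$. Let $1\le q\le\infty$ and $\gamma=p+1/q$. There is $\mu>0$ such that every $L^q$-rate of a characterizing method satisfies*

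$$\sum_{n\ge N}\epsilon_n^{1/\gamma}\ge\mu\,N^{1-\frac{2p}{(d-1)\gamma}},\quad\forall N\ge1.\tag{9}$$

*In particular, $\sum_n\epsilon_n^{1/\gamma}=\infty$ if $d\ge3$.*

*Proof* We may assume that $r\mathbb B\subset A$ for some $r>0$. Choose $4N$ unit vectors $v_i$ whose mutual distances are at least a constant times $N^{-1/(d-1)}$. The cap

$$D_i=\{y\in r\mathbb B\mid\langle v_i,y\rangle\ge r-2\rho\}$$

lies within distance $2\sqrt{r\rho}$ of $rv_i$. Take $\rho=\mu_0N^{-2/(d-1)}$, where $\mu_0=\mu_0(d,r)>0$ is so small that the caps are pairwise disjoint and $2\rho<r$.

Let $s_1,\ldots,s_{4N}$ be independent of each other and of the seed. Each equals $0$ with probability $1/2$, and is otherwise uniform on $[\rho,2\rho]$. Put

$$Q=\{y\in r\mathbb B\mid\langle v_i,y\rangle\le r-s_i,\ \forall i\},$$

and let $Q^i\supset Q$ be the set obtained by replacing $s_i$ with $0$. Run the method with the same seed on $f_Q$ and on $f_{Q^i}$, obtaining $(a_n)$ and $(a_n^i)$. Put

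$$y_n=P_Qa_n,\qquad y_n^i=P_{Q^i}a_n^i,\qquad n_i=\inf\{n\ge0\mid y_n^i\notin Q\}.$$

By induction, the two runs receive the same answers at all indices $n<n_i$, and $a_n=a_n^i$ for $n\le n_i$.

If $s_i=0$, then $n_i=\infty$. If $s_i>0$ and $n_i=\infty$, the runs coincide. The right-hand side of (1) then contains $Q^i$, and so contains $rv_i\notin Q$. For a characterizing method this has probability zero. Hence $\mathbb P(n_i<\infty)=1/2$.

If $n_i=n$, the $i$th constraint is active at $y_n$, since otherwise $y_n$ would also be the projection of $a_n$ onto $Q^i$. So $y_n\in D_i$. For fixed $n$, the events $\{n_i=n\}$ are therefore disjoint. Let $\pi_n$ be the probability of their union. Since $\pi_n\le1$ and $\sum_{n\ge0}\pi_n=2N$,

$$\sum_{n\ge N}\pi_n\ge N.\tag{10}$$

We now bound $\pi_n$ for a fixed $n\ge1$. Put $\theta=(6\epsilon_n/\rho^p)^{1/\gamma}$. On $\{n_i=n\}$, the overshoot $\omega_i=\langle v_i,y_n^i\rangle-r+s_i$ is positive. We distinguish two cases.

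If $\omega_i\le\theta\rho$, then $y_n^i\in D_i$, $s_i>0$, and $s_i$ lies in an interval of length $\theta\rho$ determined by $y_n^i$. As $y_n^i$ is independent of $s_i$,

$$\mathbb P(n_i=n,\ \omega_i\le\theta\rho)\le\frac\theta2\,\mathbb P(y_n^i\in D_i)=\theta\,\mathbb P(s_i=0,\ y_n^i\in D_i)\le\theta\,\mathbb P(y_n\in D_i).$$

The caps are disjoint, so these probabilities sum to at most $\theta$.

If $\omega_i>\theta\rho$, we use that $P_{Q^i}$ is nonexpansive and fixes $Q$. This gives $\operatorname{dist}(a_n,Q)\ge\operatorname{dist}(y_n^i,Q)\ge\omega_i$, and so $f_Q(a_n)>(\theta\rho)^p/6$. For $q=\infty$ the last event has probability zero. For $q<\infty$, Markov's inequality, applied for each fixed $Q$, bounds its probability by

$$\big(6\epsilon_n/(\theta\rho)^p\big)^q=\theta^{(\gamma-p)q}=\theta.$$

Thus $\pi_n\le2(6\epsilon_n/\rho^p)^{1/\gamma}$, and (10) yields (9). If $d\ge3$, the exponent of $N$ in (9) is nonnegative, so the series diverges. □

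Combining the two sections gives the exact exponent.

**Corollary 4.1** *Let $A\subset\mathbb R^d$, $d\ge2$, have nonempty interior. Let $1\le p\le2$, $1\le q\le\infty$ and $\beta>0$. A characterizing method with $L^q$-rate $O(n^{-\beta})$ on $\mathcal F_p$ exists if and only if*

$$\beta\le\max\Big\{p+\frac1q,\ \frac{2p}{d-1}\Big\}.$$

*If $d=2$ or $q=\infty$, the method can be taken deterministic.*

*Proof* The maximum equals $2p$ for $d=2$, and $\gamma=p+1/q$ for $d\ge3$. Existence follows from Theorems 3.1, 3.2 and Corollary 3.1. Conversely, if $\beta>\gamma$, the left-hand side of (9) is $O(N^{1-\beta/\gamma})$. This forces $\beta\le2p/(d-1)$. □

## 5 Semi-convex programs

In this section $X=\mathbb R^d$, and $f$ is 1-Lipschitz and semi-convex on $\mathbb R^d$ in the sense of Mifflin (1977). That is, $f$ is Clarke regular, and $f'(x;y-x)\ge0$ implies $f(y)\ge f(x)$. An evaluation at $x$ returns $f(x)$ and a Clarke subgradient $v(x)$. We recall (see Son and Dinh 2008, Remark 4.1 and Lemma 4.1) that

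$$f(y)<f(x)\Rightarrow\langle v(x),y-x\rangle<0,\qquad f(y)\le f(x)\Rightarrow\langle v(x),y-x\rangle\le0.\tag{11}$$

The first implication shows that $f$ is quasi-convex, so $S$ is convex.

Put $u(x)=v(x)/\|v(x)\|$, with $u(x)=0$ if $v(x)=0$, and define $l_x$ as before. This normalization does not affect (1). The next observation is essentially due to Plastria (1985).

**Lemma 5.1** *If $f(y)\le f(x)$, then $l_x(y)\le f(y)$.*

*Proof* The case $f(y)=f(x)$ follows from (11). Otherwise $v(x)\ne0$. For $0\le s<f(x)-f(y)$ we have $f(y+su(x))<f(x)$, so $\langle u(x),y-x\rangle+s<0$. Now let $s$ increase to $f(x)-f(y)$. □

**Theorem 5.1** *Theorem 3.1 and Corollary 3.1 hold, with $p=1$, for 1-Lipschitz semi-convex objectives on $\mathbb R^d$. If $\operatorname{int}A\ne\emptyset$, the exponent $1+1/q$ is the largest possible for characterizing methods on this class when $d\ge3$, and also when $d=2$ and $q=1$.*

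*Proof* We use the same methods. Apart from the convexity of $S$ and the continuity of $f$, the proofs of Lemmas 2.1, 3.2 and Theorem 3.1 use the objective only through the following facts.

- The inequality $l_a(z)\le\alpha$ for $a\in A$ and $z\in S$. It holds by Lemma 5.1.
- Inequality (5). It holds by Lemma 5.1 if $f(b')\ge f(b)$. Otherwise $f(b')<f(b)\le U$, and each conclusion drawn from (5) is immediate.
- Inequality (6) and the bound $f(a_1)\le\alpha+1$. Both follow from the Lipschitz condition.
- Inequality (7). It holds because $\|u(a)\|\le1$ and $\|h\|\le|h|$.

This proves the first assertion. For the second, note that the functions $f_Q$ with $p=1$ are convex and 1-Lipschitz, hence semi-convex. So (9) remains valid for this class, and we conclude as in Corollary 4.1. □
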